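# The Price of a Blind Start in Online Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the global minimizer of a sequence of nonconvex losses moves slowly, projected gradient descent started in a target set around it has dynamic regret proportional to the path length $P_T$ of the minimizer. We ask what it costs to start without such a point when each target set fills only a fraction $p$ of the feasible region, and how many candidate points must be remembered. We first show that sampling at random and playing the best point found can give linear regret even when the minimizer never moves. We then answer the question in two scenarios. If the adversary may react to the current action, the minimax regret has order $(1+P_T)/p$, whatever the memory and query budget. If the losses are fixed in advance, the cost is additive. In this case, we give an algorithm whose regret is $1+\varepsilon$ times the known bound for a well-initialized method, plus $O(1/(\varepsilon^2p))$. It stores $O(\log^*(1/p)+1/\varepsilon)$ points, and its expected number of queries per round does not depend on the horizon.**

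## I. Introduction

Many nonconvex problems are solved repeatedly as their data change, with real-time optimal power flow as a standard example [2]. Online nonconvex optimization models this as a game. In round $t=1,\dots,T$, a decision maker plays a point $x_t$ of a compact convex set $\mathbb S\subset\mathbb R^n$, pays $f_t(x_t)$, and may then query values and gradients of $f_t$. Let $x_t^*$ be a global minimizer of $f_t$, with value $f_t^*$. The *dynamic regret* and the *path length* are

$$\mathbf{Reg}^d_T:=\sum_{t=1}^T\big(f_t(x_t)-f_t^*\big),\qquad P_T:=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|.$$

For smooth, strongly convex losses, gradient methods have regret $O(1+P_T)$ [3], [4]. For losses with spurious local minima, path-length bounds are known when the first iterate is close to the global minimizer [1], [5]. Mulvaney-Kemp, Park, Jin and Lavaei [1] use the proximal Polyak-Łojasiewicz (PL) inequality [6] to define a *target set* around each $x_t^*$. If the minimizer moves slowly and $x_1$ lies in the first target set, they show that projected gradient descent satisfies

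$$\mathbf{Reg}^d_T\le \frac{M_1P_T}{1-\gamma}+O(1),\tag{1}$$

where $M_1$ bounds the gradients and $\gamma<1$ is the contraction factor per round.

For a blind start, [1] proposes to descend from random samples, keep all promising points in memory, and play the lowest one. Theorem 3 of [1] asserts that (1) takes over once a sample has hit a target set. If each target set fills a fraction $p$ of $\mathbb S$, this amounts to regret $O(P_T+1/p)$. Other approaches to a blind start assume a margin between global and local minima [7], or rely on time variation to dislodge the iterates from spurious minima [8].

The goal of this paper is to determine the cost of a blind start without such help. The difficulty is that the decision maker may hold a good point and be unable to recognize it. A spurious minimum can match the global value to within the accuracy of the computation, yet move much more than the global minimizer. An algorithm that follows it pays for motion that does not appear in $P_T$.

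Our first contribution is to show that this difficulty cannot be avoided in the protocol of [1], where the adversary may react to $x_t$. Theorem 3 of [1] fails as stated, already for cubic polynomials on an interval (Proposition 1). No other algorithm can repair it, because the minimax regret has order $\min\{T,(1+P_T)/p\}$ (Theorems 1 and 2). Since $p$ is typically exponentially small in $n$, the coefficient of the path length is exponentially large.

Our second and main contribution concerns losses that are fixed in advance. We recover the coefficient in (1) up to a factor $1+\varepsilon$, at an additive cost $O(1/(\varepsilon^2p))$, while storing only $O(\log^*(1/p)+1/\varepsilon)$ points (Theorem 3). Three stored points already reduce the coefficient from $1/p$ to $O(\log^2(1/p))$. The new ingredient is a restart rule that measures a candidate against the restarts that *preceded* it.

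The closest techniques come from prediction with $N$ experts under memory constraints [9]–[12], where $N$ plays the role of $1/p$. Peng and Rubinstein [11] obtain regret $\tilde O(\sqrt{NT})$ with a pool of $\mathrm{polylog}(NT)$ experts, a bound that grows with $T$. Cycling through pools of size $k$ gives a horizon-free bound, but multiplies the loss of the best expert by about $N/k$ [12]. Neither yields (1) with a small pool. We borrow three ideas from this literature: evicting candidates whose loss rate is too high [9], stacking algorithms [10], [11], and counting the occasions on which the best expert would have been kept forever had it been sampled [10], [11].

Section II studies a single descent trajectory and makes its regret observable. Section III presents the algorithms and the regret bounds, and Section IV concludes. The counterexample and the lower bounds are proved in the Appendix.

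### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for cardinality, and $\mathrm{Vol}$ for volume. For a sequence $(a_t)$, let $a(u,v]:=\sum_{u<t\le v}a_t$ and $a[u,v]:=\sum_{u\le t\le v}a_t$. The number $\log^*x$ counts the applications of $\ln$ needed to bring $x$ to at most $1$. The letters $c$ and $C$ denote positive absolute constants.

## II. Theoretical Results for a Single Track

### A. Properties of the Problem Structure

The set $\mathbb S$ has positive volume, and each $f_t$ is differentiable with $\|\nabla f_t\|\le M_1$ on $\mathbb S$. Let $\Phi_t:\mathbb S\to\mathbb S$ perform a fixed number of projected gradient steps on $f_t$ with step size $s$. We call one application of $\Phi_t$ a *descent*.

**Assumption 1.** (Steady target sets) There are $p\in(0,1]$, $\gamma\in(0,1)$ and $\rho>0$ with the following property. Each $f_t$ has a global minimizer $x_t^*$ and a measurable set $\mathcal T_t\subseteq\mathbb S$, within distance $\rho$ of $x_t^*$, such that $\mathrm{Vol}(\mathcal T_t)\ge p\,\mathrm{Vol}(\mathbb S)$ and every $x\in\mathcal T_t$ satisfies

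$$\Phi_t(x)\in\mathcal T_t\cap\mathcal T_{t+1},\qquad \|\Phi_t(x)-x_t^*\|\le\gamma\|x-x_t^*\|,\tag{2}$$

$$f_t(\Phi_t(x))-f_t^*\le\gamma\,\big(f_t(x)-f_t^*\big).\tag{3}$$

Here $\mathcal T_{T+1}:=\mathbb S$. Properties (2) and (3) are those established for target sets in [1, Theorem 1, Lemmas 2 and 3]. We do not require the minimizer to be unique, and the losses may change arbitrarily outside the target sets.

Fix a number

$$U\ge 2\max\Big\{\frac{M_1\rho}{1-\gamma},\ \sup_{t,x}\big(f_t(x)-f_t^*\big)\Big\}.$$

The choice $U=2M_1\,\mathrm{diam}(\mathbb S)/(1-\gamma)$ always works. Our algorithms know $p$, $\gamma$ and $U$. They do not know $T$ or $P_T$.

An *oblivious* adversary fixes all triples $(f_t,x_t^*,\mathcal T_t)$ in advance. A *reactive* adversary chooses the triple for round $t$ after seeing $x_1,\dots,x_t$. Let $P$ be a number such that $P_T\le P$ in every play of the game, with $P=P_T$ in the oblivious case. We set

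$$D:=\frac{M_1P}{(1-\gamma)U}.$$

### B. Playing the Lowest Point

In each round, Algorithm 2 of [1] runs projected gradient descent from $x_t$, from its stored points, and from $q$ uniform samples. It then plays the lowest point found.

**Proposition 1.** *Let $\mathbb S=[-1,1]$ and*

$$f_t(x)=x^2\big(1+\delta-(-1)^tx\big),\qquad 0<\delta\le 1/20.$$

*These losses have the unique minimizer $0$, so $P_T=0$. They satisfy the hypotheses of [1] with constants independent of $\delta$. Fix $s\in(0,1/9)$, $x_1\ne0$, and the remaining parameters of Algorithm 2 of [1]. There are values $\delta=\delta_T$ for which this algorithm has $\mathbf{Reg}^d_T\ge sT/14$ with probability tending to $1$ as $T\to\infty$.*

*Proof:* See Appendix A.

On these losses, Theorem 3 of [1] asserts bounded regret with probability at least $1/6$. Its proof shows that *some stored point* stays in the target sets, and then applies a bound that needs the *played point* to do so. The results of [1] for a known initial point are unaffected.

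### C. Tracks

**Definition 1.** (Track) To *launch a track* in round $u$ is to draw $w$ uniformly from $\mathbb S$ and set $z_{u+1}=\Phi_u(w)$. As long as the track is kept, it is updated by $z_{t+1}=\Phi_t(z_t)$. Its *age* in round $t$ is $t-u$. A sample drawn in round $u$, and the track launched from it, are *successful* if the sample lies in $\mathcal T_u$.

A fresh sample is successful with conditional probability at least $p$. Hence, if we decide which samples to count before they are drawn, then

$$\mathbb E[\#\text{ counted samples}]\le \frac1p\,\mathbb E[\#\text{ successful counted samples}].\tag{4}$$

**Lemma 1.** *Define*

$$\tau_j:=\frac{(1-\gamma)\gamma^j}{2},\qquad d_t:=\frac{M_1}{U}\sum_{v=2}^t\gamma^{t-v}\|x_v^*-x_{v-1}^*\|.$$

*Then $\sum_{j\ge1}2\tau_j\le1$ and $\sum_t d_t\le D$. A successful track of age $j\geq 1$ satisfies $f_t(z_t)-f_t^*\le U(\tau_j+d_t)$.*

*Proof:* The first two claims follow by summing geometric series. By (2), a successful track stays in the target sets, and $e_t:=\|z_t-x_t^*\|$ satisfies $e_t\le\gamma e_{t-1}+\|x_t^*-x_{t-1}^*\|$. At the launch, this distance is at most $\rho$. Unroll the recursion and use $f_t(z_t)-f_t^*\le M_1e_t$. □

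### D. Making Regret Observable

The decision maker does not know $f_t^*$. To estimate it, we maintain one auxiliary point $y_t$, called the *sentinel*, which is never played. A fixed accuracy would leave an error linear in $T$. We therefore compare losses with a random threshold and compute only to the accuracy that this threshold requires, a device familiar from exact simulation [13].

Fix $\varepsilon\in(0,1]$ and any $y_1\in\mathbb S$. In round $t$, after $f_t$ is chosen, the sentinel proceeds as follows.

1. Draw $\xi_t$ uniformly from $(0,1)$, and let $j_t$ be the least positive integer with $\gamma^{j_t}\le\varepsilon\xi_t$.
2. Compute $y'=\Phi_t^{j_t}(y_t)$ and the *reference value* $b_t=f_t(y')$.
3. Draw $w_t$ uniformly from $\mathbb S$ and compute $w'=\Phi_t^{j_t}(w_t)$.
4. Set $y_{t+1}=w'$ if $f_t(w')<b_t-\varepsilon\xi_tU$, and $y_{t+1}=y'$ otherwise.

The expected number of descents per round is

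$$2\,\mathbb E j_t\le 2+\frac{2+2\ln(1/\varepsilon)}{\ln(1/\gamma)}.\tag{5}$$

We always have $b_t\ge f_t^*$. Call round $t$ *misjudged* if $b_t>f_t^*+2\varepsilon\xi_tU$.

**Lemma 2.** *Against either adversary, the expected number of misjudged rounds is at most $1/p$.*

*Proof:* Suppose that $y_t\in\mathcal T_t$. Then (2) and (3) give $b_t\le f_t^*+\varepsilon\xi_tU$. The round is not misjudged, the sentinel is not replaced, and $y_{t+1}\in\mathcal T_{t+1}$. By induction, no later round is misjudged.

Now suppose that round $t$ is misjudged and $w_t$ is successful. Then $f_t(w')\le f_t^*+\varepsilon\xi_tU<b_t-\varepsilon\xi_tU$, so $y_{t+1}=w'\in\mathcal T_{t+1}$. Thus at most one misjudged round has a successful $w_t$. Whether a round is misjudged is settled before $w_t$ is drawn, so (4) applies. □

**Definition 2.** (Charge) In round $t$, a track of age $j\ge1$ receives the *charge* $1$ if $f_t(z_t)-b_t>(\xi_t+\tau_j)U$, and the charge $2\tau_j$ otherwise.

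Charges are observable and lie in $[0,1]$. Our algorithms play an arbitrary point in round $1$, which we charge $1$. In every later round, they play the current point of some track.

For the analysis, let $\lambda_t=1$ if $d_t>\xi_t$ and $\lambda_t=0$ otherwise. Put $\Lambda:=\sum_t\lambda_t$. Lemma 1 gives $\mathbb E\Lambda\le D$.

**Lemma 3.** *The following hold against either adversary.*

*(i) A successful track launched in round $u$ receives total charge at most $1+\lambda(u,v]$ through round $v$.*

*(ii) If $A$ is the total charge of the played points, then*

$$\mathbb E\,\mathbf{Reg}^d_T\le(1+2\varepsilon)\,U\,\big(\mathbb EA+1/p\big).\tag{6}$$

*Proof:* By Lemma 1 and $b_t\ge f_t^*$, a successful track is charged $1$ only if $d_t>\xi_t$. Its charge is therefore at most $2\tau_j+\lambda_t$, and (i) follows.

For (ii), fix $t\ge2$ and condition on everything determined before $\xi_t$ is drawn. Let $j$ be the age of the played track and $a_t$ its charge. Put

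$$g=\frac{f_t(x_t)-f_t^*}{U}\le\frac12,\qquad \pi=\frac{\max\{g-\tau_j,0\}}{1+2\varepsilon}\le\frac12.$$

If $\xi_t<\pi$ and the round is not misjudged, then $f_t(x_t)-b_t\ge(g-2\varepsilon\xi_t)U>(\xi_t+\tau_j)U$, so $a_t=1$. In every case $a_t\ge2\tau_j$. Therefore

$$\mathbb E\big[a_t+\mathbf 1\{t\text{ is misjudged}\}\big]\ge\pi+2\tau_j(1-\pi)\ge\pi+\tau_j\ge\frac g{1+2\varepsilon}.$$

The outer inequality is trivial for $t=1$. Sum over $t$ and apply Lemma 2. □

## III. Online Projected Gradient Descent with Restarts

It remains to decide when to give up on a track. We treat two scenarios:

1) Scenario 1: The adversary is reactive.
2) Scenario 2: The adversary is oblivious.

### A. Scenario 1 - Reactive adversary

**Algorithm A** (Restart at a fixed budget). Run the sentinel and launch a track in round $1$. Play the current track in each later round. As soon as its total charge exceeds $1$, discard it and launch a new track in the same round.

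**Theorem 1.** *Under Assumption 1, Algorithm A with $\varepsilon=1/2$ stores two points and satisfies*

$$\mathbb E\,\mathbf{Reg}^d_T\le\frac8p\Big(U+\frac{M_1P}{1-\gamma}\Big)$$

*against every reactive adversary.*

*Proof:* By Lemma 3(i), a successful track is discarded only if $\lambda_t=1$ in some round in which it is played. There are thus at most $\Lambda+1$ successful tracks. By (4), the expected number of tracks is at most $(D+1)/p$. Each receives total charge at most $2$, so for every $\varepsilon$,

$$\mathbb EA\le1+2(D+1)/p\le3(D+1)/p.\tag{7}$$

Substitute this into (6). □

Neither more memory nor more queries can improve the order of this bound.

**Theorem 2.** *Let $N\ge4$ be an integer, $p=1/(2N)$, $P\ge0$, $T\ge1$ and $Q<\infty$. Consider any randomized algorithm on $\mathbb S=[0,8N]$ that makes at most $Q$ value and gradient queries per round in expectation. There is a reactive adversary with $P_T\le P$ against which, with probability at least $1/4$,*

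$$\mathbf{Reg}^d_T\ge c\,\min\Big\{T,\ \frac{1+P}{p}\Big\}.$$

*Its losses are smooth and have unique global minimizers. They satisfy Assumption 1 and the hypotheses of [1]. The smoothness and PL constants, the length of a descent, and $M_1,\gamma,\rho,U$ are absolute constants.*

*Proof:* See Appendix B.

The adversary maintains $N$ wells that the queries cannot tell apart, and it moves whichever well is played. On average, only one move in $N$ contributes to $P_T$.

### B. Scenario 2 - Oblivious adversary

Algorithm A discards a successful track after a single unit charge and then needs about $1/p$ launches to find another. A larger fixed budget does not help, since every unsuccessful track can spend it too. We instead let the budget of a track grow with the charges of a second algorithm that runs alongside it.

We arrange the algorithms in *levels*. Level $0$ proposes the point that Algorithm A would play. Every higher level holds at most one track. It proposes the point of that track if it has one. Otherwise, it is *idle* and repeats the proposal of the level below. Tracks are launched and discarded at the end of a round, and each level uses its own independent randomness.

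For a given level, let $a_t$ be the charge of the proposal from the level below, and let $a_t'$ be the charge of its own proposal. Put $A=\sum_ta_t$ and $A'=\sum_ta'_t$. The level is idle in round $1$, so $a_1=a_1'=1$. There are two kinds of level.

**Definition 3.** (Mirror level) Let $K\ge e^2$ and $\theta=1/(4\ln K)$. Put $H_t=\lfloor a[1,t]\rfloor$ and $H_0=0$. If $H_t>H_{t-1}$, call round $t$ *tick number* $H_t$. Let $\mathcal R$ be the set of tick numbers at which the level has launched a track, and define

$$n_i(h):=\big|\mathcal R\cap[i-h,i]\big|.$$

At the end of round $t$, the level acts as follows.

- If it was idle and round $t$ is a tick, it launches a track.
- If it held a track launched at tick $i$, it discards the track if its total charge exceeds $1+\theta\,n_i(H_t-i)$.

Ideally, a track would be allowed to spend in proportion to the restarts that it saves. Those restarts cannot be observed, because they do not happen. The mirror level uses instead the restarts that did happen in a window of the same length before the launch.

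**Definition 4.** (Discount level) Let $\eta\in(0,1/2]$. At the end of round $t$, the level acts as follows.

- If it was idle, it launches a track with probability $\eta^2a_t/3$.
- If it held a track launched in round $u$, it discards the track if its total charge exceeds $2+(1-\eta)\,a(u,t]$.

**Algorithm B** (Stacked restarts). The input is $\varepsilon\in(0,1]$.

1. Run the sentinel and level $0$.
2. Set $K_0=3/p$ and $K_{j+1}=100\ln^2K_j$. Stack mirror levels with parameters $K_0,K_1,\dots$, stopping before the first $K_j\le10^4$.
3. Stack $m=\lceil300/\varepsilon\rceil$ discount levels with parameters $\eta_j=2/(j+3)$, $j=1,\dots,m$.
4. Play the proposal of the top level.

The analysis of one level uses obliviousness in the following way. The sentinel and the lower levels never depend on that level. We may therefore condition on their entire runs. This fixes the sequences $(a_t)$ and $(\lambda_t)$, while the level's own random draws remain fresh.

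We first prove a covering lemma. It is a form of the classical $L\log L$ estimate for the Hardy–Littlewood maximal function [14].

**Lemma 4.** *Let $\nu$ be a finite measure on $\mathbb Z$, and let $J_1,\dots,J_r$ be disjoint finite intervals of integers. For each $k$, let $J_k'$ be an interval that meets $J_k$ and has the same cardinality. Then, for every $K\ge1$,*

$$\sum_k\min\{|J_k|,\nu(J_k')\}\le\frac1K\sum_k|J_k|+4\,\nu(\mathbb Z)\ln K.$$

*Proof:* For $y>0$, let $F(y)$ be the sum of $|J_k|$ over the indices with $\nu(J_k')>y|J_k|$. For such an index, the interval $G_k=J_k\cup J_k'$ satisfies $|G_k|\le2\nu(G_k)/y$. A minimal subfamily of these $G_k$ with the same union covers each integer at most twice. Since the $J_k$ are disjoint, $F(y)\le4\nu(\mathbb Z)/y$.

The left side of the claim equals $\int_0^1F(y)\,dy$. Use $F(y)\le\sum_k|J_k|$ on $(0,1/K)$ and the preceding bound on $[1/K,1]$. □

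**Lemma 5.** *A mirror level with parameter $K$ satisfies*

$$\mathbb EA'\le\frac{13}{K}\,\mathbb EA+96\,D\ln^2K+\frac6p.\tag{8}$$

*In particular, if $\mathbb EA\le K(D+1/p)$, then $\mathbb EA'\le100\ln^2K\cdot(D+1/p)$.*

*Proof:* Let $H=H_T\le A$ and $R=|\mathcal R|$. Round $1$ is a tick, so $R\ge1$. We first bound $A'$ in terms of $R$, and then bound $\mathbb ER$.

For $i\in\mathcal R$, let $i+h_i$ be the value of $H_t$ when the track launched at tick $i$ is discarded, or $H$ if it is never discarded. This track receives total charge at most $2+\theta n_i(h_i)$. The idle stretch after it ends no later than the next tick, so it costs at most $2$. Including round $1$, we obtain

$$A'\le5R+\theta\sum_{i\in\mathcal R}n_i(h_i).$$

The intervals $[i,i+h_i]$ are disjoint subsets of $[1,H]$. Apply Lemma 4 to them, to their mirror images $[i-h_i,i]$, and to the counting measure of $\mathcal R$. This gives $\sum_in_i(h_i)\le H/K+4R\ln K$. Hence

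$$A'\le6R+H/K.\tag{9}$$

Next, define a measure by $\nu(\{j\})=\theta^{-1}\sum_{t:H_t=j}\lambda_t$, so that $\nu(\mathbb Z)=4\Lambda\ln K$. Call the launch at tick $i$ *safe* if

$$\nu([i,i+h])\le n_i(h)\qquad\text{for all }0\le h\le H-i.$$

Consider a safe launch that is successful. By Lemma 3(i), its total charge through any round with $H_t=i+h$ is at most

$$1+\theta\,\nu([i,i+h])\le1+\theta\,n_i(h).$$

This track is never discarded, so at most one safe launch is successful. Given $(a_t)$ and $(\lambda_t)$, safety depends only on the launch times up to $i$. It is thus settled before the sample is drawn. By (4), the expected number of safe launches is at most $1/p$.

To count the unsafe launches, let $i_1$ be the last one and let $k_1$ be a value of $h$ that violates its safety. Let $i_2$ be the last unsafe launch with $i_2<i_1-k_1$, choose $k_2$ likewise, and continue. The intervals $J_l=[i_l-k_l,i_l]$ are disjoint, lie in $[1-H,H]$, and contain every unsafe launch. With $J_l'=[i_l,i_l+k_l]$, the number of launches in $J_l$ is

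$$n_{i_l}(k_l)\le\min\{|J_l|,\nu(J_l')\}.$$

By Lemma 4, there are at most $2H/K+16\Lambda\ln^2K$ unsafe launches. Consequently,

$$\mathbb ER\le\frac1p+\frac2K\,\mathbb EA+16\,D\ln^2K.$$

Together with (9), this proves (8). The last claim follows from $\ln K\ge2$. □

**Lemma 6.** *A discount level with parameter $\eta$ satisfies*

$$\mathbb EA'-D\le(1-\eta)(\mathbb EA-D)+4\eta^2D+\frac5{\eta p}.\tag{10}$$

*Proof:* Let $I$ be the sum of $a_t$ over the idle rounds, and let $R$ be the number of launches. Then $\mathbb ER=\eta^2\,\mathbb EI/3$. A track held during the rounds $(u,v]$ receives total charge at most $3+(1-\eta)a(u,v]$. Thus $A'\le I+(1-\eta)(A-I)+3R$, and

$$\mathbb EA'\le(1-\eta)\,\mathbb EA+\eta(1+\eta)\,\mathbb EI.\tag{11}$$

Call round $u$ *safe* if $\lambda[u,v]\le(1-\eta)\,a[u,v]$ for all $v\in[u,T]$. Scanning from the left, we can cover the unsafe rounds by disjoint intervals that violate this inequality. The sum of $a_t$ over the unsafe rounds is therefore at most $\Lambda/(1-\eta)$.

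A successful track launched in a safe round $u$ has total charge at most

$$1+\lambda(u,v]\le2+(1-\eta)\,a(u,v]$$

through round $v$, so it is never discarded. By (4), the expected number of launches in safe rounds is at most $1/p$. The expected sum of $a_t$ over the safe idle rounds is hence at most $3/(\eta^2p)$. Altogether,

$$\mathbb EI\le\frac D{1-\eta}+\frac3{\eta^2p}.$$

Substitute this into (11), and use $(1+\eta)/(1-\eta)\le1+4\eta$ and $3(1+\eta)\le5$. □

We can now prove the main result.

**Theorem 3.** *Under Assumption 1, Algorithm B satisfies*

$$\mathbb E\,\mathbf{Reg}^d_T\le(1+5\varepsilon)\,\frac{M_1P_T}{1-\gamma}+\frac{C\,U}{\varepsilon^2p}\tag{12}$$

*for every $T$ and every oblivious adversary. It carries at most $\log^*(1/p)+\lceil300/\varepsilon\rceil+5$ points from one round to the next. In each round, it performs at most one descent per level, in addition to the descents counted in (5).*

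*Proof:* We first count the mirror levels. Put $v_j=\frac14\ln K_j$, so that $v_0\le1/p$ and $v_{j+1}=\frac12\ln(40v_j)$. As long as $v_j\ge40$, we have $v_{j+1}\le\ln v_j$. Hence $K_j<e^{160}$ for some $j\le\log^*(1/p)$. Unless the construction stops earlier, the next three parameters are at most $2.56\cdot10^6$, $21800$ and $10^4$. There are thus at most $\log^*(1/p)+3$ mirror levels. Adding the sentinel, level $0$ and the discount levels gives the stated number of points.

By (7), the expected total charge of level $0$ is at most $K_0(D+1/p)$. By Lemma 5 and induction, the level beneath the first discount level has expected total charge at most $10^4(D+1/p)$.

Let $D+\Delta_j$ be the expected total charge after $j$ discount levels. We use the weighting familiar from conditional gradient methods and online boosting [15]. Multiplying (10) by $(j+2)(j+3)$ gives

$$(j+2)(j+3)\Delta_j\le(j+1)(j+2)\Delta_{j-1}+16D+\frac{5(j+2)(j+3)^2}{2p}.$$

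Summing over $j=1,\dots,m$ yields

$$\Delta_m\le\frac{6\cdot10^4\,(D+1/p)}{m^2}+\frac{16D}m+\frac{5m(m+3)}{2p}\le\varepsilon D+\frac{C}{\varepsilon^2p}.$$

Finally, apply (6) with $UD=M_1P_T/(1-\gamma)$ and $(1+2\varepsilon)(1+\varepsilon)\le1+5\varepsilon$. □

The proof also gives a trade-off for shorter stacks. With $\varepsilon=1/2$, the first $j$ mirror levels and no discount level, the algorithm stores $j+2$ points and satisfies

$$\mathbb E\,\mathbf{Reg}^d_T\le2(K_j+1)\Big(\frac{M_1P_T}{1-\gamma}+\frac Up\Big).$$

As $p\to0$, the leading factor is $O(\log^2(1/p))$ with three points and $O((\log\log(1/p))^2)$ with four. We count points because each one must be updated by a descent in every round. A mirror level also keeps the integer list $\mathcal R$, which needs no queries.

Both terms of (12) are necessary.

**Proposition 2.** *Let $N,p,P,T$ and $\mathbb S$ be as in Theorem 2. Suppose that an algorithm queries $f_t$ only at $x_t$ and along gradient descent runs from at most $k\ge1$ starting points per round. There is an oblivious adversary with $P_T\le P$, and with the same absolute constants as in Theorem 2, for which*

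$$\mathbb E\,\mathbf{Reg}^d_T\ge c\,\min\Big\{T,\ P+\frac1{kp}\Big\}.$$

*Proof:* See Appendix C.

For fixed $\varepsilon$, the dependence of (12) on $P_T$ therefore has the optimal order. Among algorithms with as many starting points per round, its additive term is optimal up to a factor $O(\log^*(1/p))$.

Global optimality of $x_t^*$ was needed only to obtain the reference values. For nonnegative losses, we can drop it and compete with every steady trajectory of *local* minimizers. The global minimizer may then jump arbitrarily.

**Corollary 1.** *Let the losses be fixed in advance, with $0\le f_t\le U/2$. Run Algorithm B with $b_t=0$ in place of the sentinel, still drawing the thresholds $\xi_t$. Let $u_1,\dots,u_T\in\mathbb S$ be any points that satisfy Assumption 1 in place of the $x_t^*$, except possibly for global optimality and (3). Then*

$$\mathbb E\sum_{t=1}^Tf_t(x_t)\le(1+\varepsilon)\Big[\sum_{t=1}^Tf_t(u_t)+\frac{M_1}{1-\gamma}\sum_{t=2}^T\|u_t-u_{t-1}\|\Big]+\frac{C\,U}{\varepsilon^2p}.$$

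*Proof:* Define $d_t$ from the points $u_t$ and add $f_t(u_t)/U$ to it. Let $D$ be the bracketed expression divided by $U$. Lemmas 1 and 3(i) then hold with $0$ in place of $f_t^*$. Since $b_t=0$ is exact, the proof of Lemma 3(ii) gives $\mathbb E\sum_tf_t(x_t)\le U\,\mathbb EA$. The bound $\mathbb EA\le(1+\varepsilon)D+C/(\varepsilon^2p)$ is proved as before. □

## IV. Conclusion

We determined the cost of a blind start for nonconvex losses with steady target sets. Against a reactive adversary, the inverse relative volume of the target sets multiplies the path length, and two stored points attain the optimal order. Against an oblivious adversary, it enters only additively. In that case, $O(\log^*(1/p)+1/\varepsilon)$ stored points recover the path-length coefficient of a well-initialized method up to a factor $1+\varepsilon$.

The upper bounds hold in expectation, and we have not optimized their constants. We have not shown that the $\log^*$ term is necessary. It remains open whether a fixed number of stored points can achieve regret $O(P_T+1/p)$.

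## References

[1] J. Mulvaney-Kemp, S. Park, M. Jin, and J. Lavaei, "Dynamic regret bounds for online nonconvex optimization," preprint. All statement numbers and comments refer to the version with this title.

[2] Y. Tang, K. Dvijotham, and S. Low, "Real-time optimal power flow," *IEEE Trans. on Smart Grid*, vol. 8, no. 6, pp. 2963–2973, 2017.

[3] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," in *IEEE Conf. on Decision and Control*, 2016.

[4] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou, "Improved dynamic regret for non-degenerate functions," in *Advances in Neural Information Processing Systems*, 2017.

[5] A. Lesage-Landry, J. A. Taylor, and I. Shames, "Second-order online nonconvex optimization," *IEEE Trans. on Automatic Control*, vol. 66, no. 10, 2021.

[6] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition," in *ECML PKDD*, 2016.

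[7] S. Park, J. Mulvaney-Kemp, M. Jin, and J. Lavaei, "Diminishing regret for online nonconvex optimization," in *American Control Conf.*, 2021.

[8] Y. Ding, J. Lavaei, and M. Arcak, "Escaping spurious local minimum trajectories in online time-varying nonconvex optimization," arXiv:1912.00561.

[9] V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou, "Memory bounds for the experts problem," in *ACM Symp. on Theory of Computing*, 2022.

[10] B. Peng and F. Zhang, "Online prediction in sub-linear space," in *ACM-SIAM Symp. on Discrete Algorithms*, 2023.

[11] B. Peng and A. Rubinstein, "Near optimal memory-regret tradeoff for online learning," arXiv:2303.01673.

[12] D. P. Woodruff, F. Zhang, and S. Zhou, "Streaming algorithms for learning with experts: Deterministic versus robust," arXiv:2303.01709.

[13] L. Devroye, *Non-Uniform Random Variate Generation*. Springer, 1986.

[14] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

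[15] A. Beygelzimer, E. Hazan, S. Kale, and H. Luo, "Online gradient boosting," in *Advances in Neural Information Processing Systems*, 2015.

[16] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

## Appendix

The losses below are specified on $\mathbb S$. They extend to smooth coercive functions on $\mathbb R$, as [1] formally requires.

### A. Proof of Proposition 1

Write $\sigma_t=(-1)^t$. On $\mathbb S$, we have $\delta x^2\le f_t(x)\le3x^2$, $|f_t'|\le6$ and $|f_t''|\le9$. Before projection, a gradient step is

$$x\mapsto x\big(1-s(2+2\delta-3\sigma_tx)\big).\tag{13}$$

We first check the hypotheses of [1]. The discrete and continuous regions of attraction of $0$ both equal $\{x\in\mathbb S:\sigma_tx<2(1+\delta)/3\}$. In this region, $f_t$ is monotone on each side of $0$.

For $|x|\le1/3$, the projection is inactive, $|f_t'(x)|\ge|x|$, and $f_t(x)\le\frac32x^2$. The proximal-PL inequality thus holds there with constant $\mu=1/3$. Moreover, $f_t(\pm1/3)>1/20>f_t(\pm1/6)$. The part of the region of attraction where $f_t<1/20$ is therefore an invariant subset of $[-1/3,1/3]$ that contains $[-1/6,1/6]$. It follows that every target set contains $[-1/6,1/6]$. The minimizer does not move, so the steadiness assumption of [1] holds with an iteration count independent of $\delta$.

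Algorithm 2 of [1] ends a run once this iteration count is reached and the gap to its lower bound is within a fixed tolerance. After $i$ steps, that gap is at most $3(1-\mu s)^i/(1-(1-\mu s)^i)$. Every run therefore has at most $i_0$ steps, for some $i_0$ independent of $\delta$.

The factor in (13) is at least $1/3$, so a projected step divides $|x|$ by at most $3$. Let $d=\min\{|x_1|,1/(qT^2)\}$. With probability at least $1-1/T$, all samples have absolute value at least $d$. On this event, every point $z$ computed in the game satisfies $|z|\ge d\,3^{-i_0T}$. Choose

$$0<\delta_T<\min\big\{\tfrac1{20},\ \tfrac12d^2\,3^{-2i_0T}\big\}.$$

Every computed point with $\sigma_tz\le1/2$ then has $f_t(z)\ge z^2/2>\delta_T$.

In each round, independently and with probability $s/4$, the first sample satisfies $\sigma_tw\ge1-s/2$. By (13), one projected step takes such a sample to the endpoint $\sigma_t$, where $f_t=\delta_T$. The lowest point found must then satisfy $\sigma_tx_{t+1}>1/2$, which gives

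$$f_{t+1}(x_{t+1})=x_{t+1}^2\,(1+\delta_T+\sigma_tx_{t+1})\ge3/8.$$

With probability tending to $1$, there are at least $sT/5$ such rounds before round $T$. The regret is then at least $3sT/40\ge sT/14$. □

### B. Proof of Theorem 2

**The wells.** We hide the bottom of a well inside nested intervals, in the manner of classical oracle lower bounds [16]. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that is nonincreasing in $|y|$, equals $1$ on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and has $|\chi'|\le4$.

Put $m=\lceil8(Q+1)T\rceil$ and $\delta_k=(128m)^{-k}$. For $0\le k<m$, draw $\alpha_k$ independently and uniformly from $[-\delta_k/16,\delta_k/16]$. Define

$$\beta_k=\sum_{j<k}\alpha_j,\qquad I_k=(\beta_k-\delta_k,\beta_k+\delta_k),\qquad\psi(y)=y-\sum_{k<m}\alpha_k\,\chi\Big(\frac{y-\beta_k}{\delta_k}\Big).$$

The interval $I_{k+1}$ lies in the middle half of $I_k$. The $k$th summand varies only in the zone $\delta_k/2<|y-\beta_k|<\delta_k$, and these zones are disjoint. In the $k$th zone, $|\psi|\le2\delta_k$ and $|\psi''|\le C/\delta_k$. Hence $\psi'\in[\frac34,\frac54]$ and $|\psi\psi''|\le C$ everywhere. Furthermore, $\psi(y)=y$ for $|y|\ge1$, $\psi(y)=y-\beta_m$ on $I_m$, and $|\beta_m|\le1/12$.

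Fix a smooth even function $\Gamma$ that equals $y^2/2$ on $[-2,2]$, is strictly increasing on $[0,3]$, and is constant on $[3,\infty)$. The *plain well* and the *marked well* are

$$\varphi=\Gamma\circ\psi,\qquad\tilde\varphi(y)=\varphi(y)-\frac{\delta_m^2}8\,\chi\Big(\frac{y-\beta_m}{\delta_m}\Big).$$

They and their derivatives agree outside $I_m$. Their second derivatives are bounded by an absolute constant $L$. The plain well is nonnegative, while the marked well has a unique, negative minimum at $\beta_m$.

For $|y|\le2$ and $e=y-\beta_m\ne0$, we have

$$\frac9{16}\le\frac{\tilde\varphi'(y)}e\le L,\qquad\frac9{32}e^2\le\tilde\varphi(y)-\min\tilde\varphi\le\frac L2e^2.\tag{14}$$

Indeed, $\varphi'/e=\psi'\psi/e\ge9/16$, and the derivative of the marking term is zero or has the sign of $e$.

**The losses.** Split $\mathbb S$ into $N$ cells of length $8$. Cell $i$ has an offset $o_i\in\{\pm\frac14\}$, initially $\frac14$, and the local coordinate $y=x-(8i-4)-o_i$. Choose one cell $i^*$ uniformly at random. On that cell, $f_t=\tilde\varphi(y)$. On every other cell, $f_t$ is either $\varphi(y)$ or, if the well has been *erased*, the constant $\Gamma(3)$. The pieces join smoothly, and the global minimizer is unique.

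Let $\mathcal T_t$ be the part of cell $i^*$ where $|y|<2$. Its relative volume is $1/(2N)$. Take $s=1/(2L)$. By (14), a gradient step in $\mathcal T_t$ multiplies $e$ by a number in $[0,1-9s/16]$. An absolute number of steps therefore contracts both the distance and the gap by $\gamma=1/4$. A change of offset moves the well by $1/2$, so the resulting point also lies in $\mathcal T_{t+1}$. This verifies Assumption 1.

By (14), the proximal-PL inequality holds on $\mathcal T_t$ with $\mu=1/(4L)$. Also, $\mathcal T_t$ is the part of the region of attraction where $f_t<2$. The target set of [1] thus contains $\mathcal T_t$ and lies in cell $i^*$. It contains the ball of radius $1$ around the minimizer, which moves by at most $1/2$ per round. The hypotheses of [1] follow, with absolute constants.

**The adversary.** Put $\ell=\lfloor2P\rfloor$. Suppose that $x_t$ is the $k$th play in cell $i$.

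- If $k\le\ell$, choose $o_i$ so that the local coordinate of $x_t$ satisfies $|y|\ge1/4$.
- If $k>\ell$ and $i\ne i^*$, erase the well permanently.
- If $k>\ell$ and $i=i^*$, change nothing.

Then $P_T\le\ell/2\le P$. In the first case, $|\psi(y)|\ge\frac34(\frac14-\frac1{12})=\frac18$. In each of the first two cases, the round therefore contributes at least $1/128$ to the regret.

**The coupling.** Let $T_0=\min\{T,\lfloor(\ell+1)N/2\rfloor\}$, and count played points as queries. Consider the *null game*, in which every cell is treated as unmarked. Stop it after $T_0$ rounds or $m$ queries, whichever comes first. Run it with the same $\alpha_k$ and the same internal randomness as the real game. We bound the probabilities of three bad events.

1) *Cell $i^*$ is played more than $\ell$ times in the null game.* At most $N/2$ cells are played this often, and $i^*$ is independent of the null game. The probability is at most $1/2$.

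2) *Some query of the null game has its local coordinate in $I_m$.* Outside $I_k$, the value and derivative of $\psi$ depend only on $\alpha_0,\dots,\alpha_{k-1}$. Simulate the null game by answering the $k$th query with only those summands. The local coordinate of the $k$th simulated query is independent of $\alpha_{k-1}$, given $\alpha_0,\dots,\alpha_{k-2}$. It therefore falls in $I_k$ with probability at most $16\delta_k/\delta_{k-1}=1/(8m)$. If this happens for no $k$, the simulation is exact and $I_m$ is never hit. The probability is at most $1/8$.

3) *The real game uses more than $m$ queries.* By Markov's inequality, the probability is at most $1/8$.

Outside these events, the two games coincide for $T_0$ rounds. Hence, with probability at least $1/4$,

$$\mathbf{Reg}^d_T\ge\frac{T_0}{128}\ge\frac1{128}\min\Big\{T,\ \frac{1+P}{12p}\Big\}.$$

By averaging, the same holds for some fixed choice of $i^*$ and the $\alpha_k$. □

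### C. Proof of Proposition 2

Use the losses of Appendix B, with any $m\ge1$, and erase all plain wells from the start.

First, keep the marked well fixed. A gradient descent run that starts in an erased cell does not move. Let $T_1=\min\{T,\lceil N/(2k+2)\rceil\}$. If all cells were erased, the algorithm would touch at most $N/2+1$ cells up to and including its play in round $T_1$. With probability at least $1/4$, these cells miss $i^*$. Each of the first $T_1$ rounds then costs at least $2$, so the expected regret is at least $T_1/2$.

Second, draw the offset of the marked well afresh in each of the first $\ell+1$ rounds, and keep it fixed afterwards. Then $P_T\le P$. In each of these rounds, the regret is at least $1/128$ with probability at least $1/2$. The expected regret is thus at least $\min\{T,\ell+1\}/256$.

Both adversaries are oblivious. Choose the one with the larger bound and fix its randomness by averaging. □
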